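# The Price of Adaptive Thresholds in Nested Sampling via Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sampling via sequential Monte Carlo can be run with thresholds fixed in advance (NS-SMC) or chosen online (ANS-SMC). Asymptotic theory suggests that the online choice costs nothing. We determine what it costs with finitely many particles, when the Markov chain moves have a spectral gap and the prior is compressed by a factor $e^{-H}$. NS-SMC succeeds with $O(H)$ particles and moves lasting a constant number of relaxation times. ANS-SMC and the original nested sampling algorithm succeed with $O(H)$ particles if the moves are longer by a logarithmic factor, whatever the dimension. The logarithm cannot be removed: for a certain sweep of Metropolis updates, ANS-SMC needs $e^{(1-o(1))H}$ particles while NS-SMC needs $O(H)$. This failure is impossible for a random scan of geometric length, by a new maximal inequality for constrained Metropolis chains.

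## 1 Introduction

Bayesian model comparison rests on the marginal likelihood
$$\mathcal Z=\int_E\mathcal L(x)\,\eta(dx),$$
where $\eta$ is the prior and $\mathcal L$ the likelihood. *Nested sampling* (NS; Skilling, 2006) estimates $\mathcal Z$ by moving particles through priors constrained to ever higher likelihood. Its classical analysis assumes exact, independent draws from the constrained priors (Chopin and Robert, 2010; Walter, 2017). In practice the draws often come from Markov chain Monte Carlo (MCMC). Talbot and Prathaban (2026) give tests for the resulting dependence.

Salomone et al. (2018) recast NS as *sequential Monte Carlo* (SMC). Their NS-SMC algorithm uses fixed thresholds and accepts any invariant kernel. Their ANS-SMC algorithm takes each threshold from the current particles, and is proved consistent for kernels of Metropolis form. They expect the two algorithms to struggle on the same problems. This agrees with Cérou and Guyader (2016), who prove under regularity conditions that adaptive and optimally fixed levels give the same asymptotic variance.

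Finite-sample theory for SMC mostly concerns fixed targets (Schweizer, 2012; Marion et al., 2023). Under a spectral gap $\gamma$, Le Fay et al. (2026) estimate a normalising constant along $T$ fixed targets to relative error $\epsilon$ with $O(T^3\gamma^{-1}\epsilon^{-2})$ Markov steps.

Online thresholds raise a different difficulty. The particle that sets a threshold is related to the particles from which the next chains start, and a spectral gap does not make relatives nearly independent. For example, standard Gaussian vectors with coordinatewise correlation $\lambda$ are far from independent in dimension much larger than $\lambda^{-2}$. Given the threshold, a chain may therefore start from a highly atypical point.

This paper asks whether that matters: *can ANS-SMC fail with kernels for which NS-SMC succeeds, and how much extra mixing prevents it?* The contributions are as follows.

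1. A logarithmic number of relaxation times per move suffices to couple the likelihood values of NS or ANS-SMC to those of the idealised algorithm (Proposition 2). Reaching prior mass $e^{-H}$ with relative error $\epsilon$ then costs $O(H^2\gamma^{-1}\epsilon^{-2}\log(H/(\gamma\epsilon)))$ Metropolis updates. To our knowledge this is the first finite-sample guarantee for either algorithm under a spectral gap alone.
2. The logarithm is necessary. With slightly fewer than $\frac12\log H$ relaxation times per move, ANS-SMC can need almost as many particles as direct sampling from the prior, while NS-SMC needs $O(H)$ (Proposition 3).
3. The failure depends on how the updates are scheduled. For a random scan of geometric length, a constant number of relaxation times and polynomially many particles suffice (Proposition 5). The proof rests on a maximal inequality over all thresholds (Proposition 4).

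Section 2 describes the algorithms, and Section 3 treats fixed thresholds. Sections 4 and 5 treat adaptive thresholds with long and short moves. Section 6 concludes. The longer proofs are in the appendices.

## 2 Nested sampling and its SMC variants

Let $E$ be a standard Borel space. We assume that the likelihood has no plateaus. Up to a null set, $\mathcal L$ is then a strictly increasing function of the *depth*
$$D(x)=-\log\eta(\mathcal L\ge\mathcal L(x)),$$
which is standard exponential under $\eta$. We label thresholds by their depth, although the algorithms only compare likelihoods.

Put $A_s=\{D\ge s\}$ and $\eta_s=\eta(\,\cdot\mid A_s)$. A *move* is a measurable family $(P_s)_{s\ge0}$ of $\eta_s$-invariant Markov kernels on $A_s$. Fix $\alpha\in(0,1/2]$ with $\alpha N$ an integer, and put $a=\log(1/\alpha)$. Throughout, $H\ge1$ and $\epsilon\in(0,1]$. Constants $C,c_0,c_1$ depend only on $\alpha$, and $C$ may change from line to line.

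All three algorithms start from $N$ independent prior draws.

- **NS-SMC** uses the thresholds $\tau_t=ta$. The survivors at iteration $t$ are the particles of generation $t-1$ lying in $A_{\tau_t}$.
- **ANS-SMC** discards the $(1-\alpha)N$ shallowest particles of generation $t-1$, breaking ties at random. The largest discarded depth is $\tau_t$.
- **NS** discards the shallowest particle, of depth $\tau_t$. It replaces it by applying $P_{\tau_t}$ to a copy of one of the others.

In both SMC algorithms, each particle of generation $t$ independently picks a survivor uniformly and applies $P_{\tau_t}$. Write $\eta_t^N$ for the empirical measure of generation $t$.

Each algorithm assigns an estimated prior mass $\hat p(s)$ to $A_s$, with $\hat p(0)=1$. For $\tau_t<s\le\tau_{t+1}$ it is, respectively,
$$\mathcal P^N_t\,\eta_t^N(A_s),\qquad \alpha^t\eta_t^N(A_s),\qquad (1-1/N)^t,$$
where $\mathcal P^N_t=\prod_{j=1}^t\eta^N_{j-1}(A_{\tau_j})$. A run is *$\epsilon$-accurate to depth $H$* if $|e^s\hat p(s)-1|\le\epsilon$ for all $s\le H$.

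Suppose such a run is stopped after passing depth $H$, with the usual filling-in step. Integrating over likelihood levels gives
$$|\mathcal Z^N-\mathcal Z|\le\epsilon\mathcal Z+2e^{-H}\sup\mathcal L.\tag{1}$$

The basic move is the *Metropolis update*. For an $\eta$-reversible kernel $K$ that does not depend on $s$, it is
$$M_s(x,dy)=K(x,dy)\mathbb I_{A_s}(y)+K(x,A_s^c)\,\delta_x(dy),\qquad x\in A_s.\tag{2}$$
A *Gibbs update* redraws $x$ from $\eta_s$ conditionally on a fixed statistic.

Two properties of a move will be used.

- It is **$\lambda$-mixing to depth $H$** if $\operatorname{Var}_{\eta_s}(P_sf)\le\lambda^2\operatorname{Var}_{\eta_s}(f)$ for all $f$ and all $s\le H$. Here $\lambda>0$.
- It is **$m$-stable** if, for all $0\le b\le c$, there is $q:A_b\to[0,1]$ with $\eta_b(q)\le m(c-b)$ and
$$\|P_s(x,\cdot)-P_b(x,\cdot)\|_{\rm TV}\le q(x)\qquad\text{for all }s\in[b,c],\ x\in A_s.$$

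Taking $r$ steps of a kernel with absolute spectral gap $\gamma$ gives an $e^{-\gamma r}$-mixing move. Thus $\log(1/\lambda)$ measures the length of a move in relaxation times. Stability holds for the usual updates, with no smoothness assumption on $\mathcal L$.

**Lemma 1.** *A composition of $m$ Metropolis or Gibbs updates is $m$-stable. So is a mixture of such compositions with mean length at most $m$.*

*Proof.* For a Metropolis update take $q=K(\cdot,A_b\setminus A_c)$, and for a Gibbs update take $q=P_b(\cdot,A_b\setminus A_c)$. By invariance, $\eta_b(q)\le1-e^{b-c}\le c-b$ in both cases. For a composition $P'P''$, coupling the two steps in turn shows that $\min(1,q'+P_b'q'')$ serves. For a mixture, average the functions $q$. ∎

## 3 Fixed thresholds

The following benchmark uses the standard martingale decomposition (Del Moral, 2004) and an $L^2$ contraction of the kind used by Schweizer (2012).

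**Proposition 1 (Accuracy of NS-SMC).** *Suppose the move is $(\sqrt\alpha/2)$-mixing to depth $H$ and $N\ge CH\epsilon^{-3}$. Then NS-SMC is $\epsilon$-accurate to depth $H$ with probability at least $3/4$.*

*Proof.* Put $\Gamma_t=\alpha^{-t}\mathcal P_t^N\eta_t^N$ and $Q_tf=\alpha^{-1}\mathbb I_{A_{ta}}P_{ta}f$. The measures $\Delta_t=\Gamma_t-\Gamma_{t-1}Q_t$, with $\Delta_0=\Gamma_0-\eta$, are martingale differences, and $\mathbb E\Gamma_t=\eta_{ta}$.

For $ka<s\le(k+1)a$, let $h_t^s=Q_{t+1}\cdots Q_k(\alpha^ke^s\mathbb I_{A_s})$. Then
$$e^s\hat p(s)-1=\sum_{t\le k}\Delta_t(h_t^s).$$
Each $Q_t$ maps centred functions in $L^2(\eta_{ta})$ to centred functions in $L^2(\eta_{(t-1)a})$, with norm at most $1/2$. Telescoping gives $\|h_t^H\|\le C$ and $\|h_t^s-h_t^H\|\le C2^{t-k}$ in $L^2(\eta_{ta})$.

The mass $\Gamma_t(1)=e^{ta}\hat p(ta)$ is known before generation $t$ is drawn. Hence $\tilde\Delta_t=\Delta_t\mathbb I\{\Gamma_t(1)\le2\}$ are also martingale differences, and $\mathbb E\tilde\Delta_t(f)^2\le2\eta_{ta}(f^2)/N$.

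Take a grid of $O(H/\epsilon)$ points in $(0,H]$, of mesh at most $\epsilon/4$, containing $H$ and the multiples of $a$. Apply Doob's inequality to the terms in $h_t^H$, and sum over the grid for the differences. This gives
$$\mathbb E\max_s\Big|\sum_{t\le k}\tilde\Delta_t(h_t^s)\Big|^2\le \frac{CH}{\epsilon N}.$$
With probability at least $3/4$, all these sums are at most $\epsilon/2$ in absolute value. On that event $\tilde\Delta_t=\Delta_t$, by induction on $t$. Monotonicity of $\hat p$ extends the bound to all $s\le H$. ∎

## 4 Adaptive thresholds with long moves

We treat a class of algorithms at once. A *nested run* is a sequence $X_1,\dots,X_n$ in which each point is produced in one of two ways, chosen using the past and any auxiliary randomness.

- Draw $X_i\sim\eta$ and set $\tau_i=0$.
- Choose **distinct** indices $j,k<i$ with $\tau_j\le D(X_k)\le D(X_j)$. Set $\tau_i=D(X_k)$ and draw $X_i\sim P_{\tau_i}(X_j,\cdot)$.

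In this section and Appendix A, thresholds are indexed by draws. Both NS and ANS-SMC are nested runs. We take draws with $\tau_i>H$ to be exact, which does not affect their estimates on $[0,H]$.

Define the compression factors $U_i=\exp(\tau_i-D(X_i))$. Under exact sampling they are independent and uniform on $(0,1)$.

**Proposition 2 (Coupling with the idealised algorithm).** *Suppose the move is $m$-stable and $\lambda$-mixing to depth $H$. Every nested run can be coupled with independent uniform variables $V_1,\dots,V_n$ so that*
$$\mathbb E\max_{i\le n}|U_i-V_i|\le33\,n^3(m+H)(H\lambda)^{2/5}.$$

**Corollary 1 (Accuracy of NS and ANS-SMC).** *In the same setting, let $m\ge1$, $N\ge CH\epsilon^{-2}$ and $\lambda\le(mN)^{-C}$. With probability at least $3/4$, NS is $\epsilon$-accurate to depth $H$ and passes that depth within $CNH$ draws. The same holds for ANS-SMC.*

In particular, suppose that (2) has absolute spectral gap at least $\gamma$ for $s\le H$. By Lemma 1, $r=\lceil C\gamma^{-1}\log(N/\gamma)\rceil$ updates per move suffice. This gives the cost stated in Section 1.

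The proof rounds thresholds to a fine grid and shows that the chains rarely notice the rounding. Deterministic levels were used to analyse adaptivity as $N\to\infty$ by Del Moral et al. (2012). Our grid is much finer than the fluctuations of the thresholds, so the rounded thresholds remain random and their dependence on the starting points must be controlled.

## 5 Adaptive thresholds with short moves

### 5.1 A systematic scan on which ANS-SMC fails

Let $\eta$ be uniform on $(0,1]$ and let $\mathcal L(u)=(u+e^{-H})^{-2}$. Then $A_s=(0,e^{-s}]$ and $e^H-1\le\mathcal Z\le e^H$.

**Proposition 3 (Exponential separation).** *Let $H\to\infty$, and let $\lambda=\lambda_H\le\sqrt\alpha/2$ satisfy $\lambda^2H\to\infty$. For large $H$ there is a move with the following properties.*

1. *It either stays put or performs a fixed sweep of $O(H^2)$ Metropolis updates, according to an independent coin.*
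2. *It is $\lambda$-mixing to depth $5H/4$.*
3. *For each $\beta\in(0,1)$, uniformly over $3\le N\le e^{(1-\beta)H}$, ANS-SMC satisfies*
$$\mathbb P\big(e^H\hat p(H)\ge e^{\beta H/2}\big)\ge1-\alpha-o(1).$$

On this event $\mathcal Z^N/\mathcal Z\ge e^{\beta H/2}/4$. With the same move, NS-SMC attains any fixed relative accuracy with $O(H)$ particles, by Proposition 1 and (1).

Together with Corollary 1, this determines the price of adaptivity. When $m$ and $N$ may be polynomial in $H$, ANS-SMC needs $\Theta(\log H)$ relaxation times per move in the worst case. NS-SMC needs $O(1)$.

The sweep begins with a *ratchet*. Let $\omega=2^{-J}$ and write $u=(z+\xi)\omega$, with $z$ an integer and $\xi\in(0,1]$. For $i=0,\dots,J-1$ in turn, propose to flip the binary digit of $z$ of value $2^i$ if $2^i$ divides $z$, and otherwise stay. Each proposal is a measure-preserving involution, so each step has the form (2).

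Under the constraint $u\le v$, these steps clear the trailing ones of $z$ and then propose $u+\omega$. If that proposal is accepted, the remaining steps do nothing. If it is rejected, every later upward proposal is rejected too, and all remaining ones are cleared. The ratchet therefore acts as
$$u\longmapsto\begin{cases}u+\omega,&u+\omega\le v,\\ \xi\omega,&u+\omega>v.\end{cases}\tag{3}$$

A fixed threshold is almost never within $\omega$ of a particle. An adaptive threshold sits on a particle, and that particle may have a surviving copy. The ratchet sends the copy to the mode, where its descendants take over the population. Appendix B completes the construction.

Bréhier et al. (2016) observed that mishandled ties bias splitting estimates. Here a single coincidence is amplified exponentially, and (3) acts on near ties as well as exact ones.

**Remark 1 (Rerunning does not repair the failure).** Salomone et al. (2018) remove bias by rerunning NS-SMC with thresholds from an ANS-SMC pilot. Take $\lambda$ fixed and $N$ polynomial in $H$. On the event constructed in Appendix B, with $t_0=\lceil\log H\rceil$, the pilot has only $O(\log H)$ thresholds below depth $H$. The rerun's $\hat p(H)$ has mean $e^{-H}$ and is a product of $O(\log H)$ multiples of $1/N$. By Markov's inequality it is zero with probability $1-o(1)$.

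**Remark 2 (The discarded point is not a safe start).** The construction with no holding and $\lambda=e^{-H/2}$ is still $\lambda$-mixing and $O(H^2)$-stable. A chain started at the point defining its own threshold $\tau_i\le H$ has $U_i\le e^{-2H}$. Proposition 2 is therefore false if $j=k$ is allowed.

### 5.2 Random scans

A random scan of Metropolis updates is again of the form (2), with $K$ the average of the proposal kernels. Extend $M_s$ by the identity outside $A_s$. Repeating it a geometric number of times, with mean $r$, gives
$$R_s=\frac1{1+r}\sum_{k\ge0}\Big(\frac r{1+r}\Big)^kM_s^k=\big(I+r(I-M_s)\big)^{-1}.\tag{4}$$
The next result shows that such a move cannot act as a ratchet, even when the threshold is chosen with full knowledge of the starting point. Inner products are in $L^2(\eta)$.

**Proposition 4 (Maximal inequality over thresholds).** *For every $\eta$-reversible $K$, every $r,c\ge0$ and every bounded $f\ge0$,*
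$$\Big\|\sup_{s\le c}R_sf\Big\|^2\le4\langle f,R_cf\rangle.$$

*Proof.* For each $x$, the map $s\mapsto R_sf(x)$ is left-continuous. It therefore suffices to consider finitely many levels $s_1<\dots<s_n=c$. Put $S_j=I+r(I-M_{s_j})$. Since
$$\langle\varphi,(I-M_s)\varphi\rangle=\tfrac12\iint_{A_s\times A_s}(\varphi(x)-\varphi(y))^2\,\eta(dx)K(x,dy),$$
these self-adjoint operators satisfy $S_1\ge\dots\ge S_n\ge I$.

Let $g=\max_jR_{s_j}f$, and let $g_j$ be its restriction to the set where $j$ is the first maximiser. Put $F_j=\sum_{i\le j}R_{s_i}g_i$, so that $0=F_0\le F_1\le\dots\le F_n$. Then
$$\begin{aligned}\langle g,F_n\rangle&\ge\sum_j\langle g_j,F_j\rangle=\sum_j\langle S_j(F_j-F_{j-1}),F_j\rangle\\&\ge\tfrac12\sum_j\big(\langle S_jF_j,F_j\rangle-\langle S_jF_{j-1},F_{j-1}\rangle\big)\ge\tfrac12\langle S_nF_n,F_n\rangle,\end{aligned}$$
where the last step uses $S_j\le S_{j-1}$. As $S_n\ge I$, it follows that $\langle S_nF_n,F_n\rangle^{1/2}\le2\|g\|$. Finally,
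$$\|g\|^2=\sum_j\langle g_j,R_{s_j}f\rangle=\langle F_n,f\rangle\le2\|g\|\,\langle f,S_n^{-1}f\rangle^{1/2}.\qquad∎$$

The duality argument is modelled on proofs of Doob's inequality (see Garsia, 1973). The maximal theorem of Stein (1961) concerns powers of one reversible kernel, whereas the kernels $R_s$ need not commute.

**Proposition 5 (Accuracy of ANS-SMC with random scans).** *Suppose $M_s$ has spectral gap at least $\gamma\in(0,1]$ on $L^2(\eta_s)$ for all $s\le H+2a$. Let*
$$r\ge C/\gamma,\qquad N\ge Cr^2H^8\epsilon^{-2}\log(rH/\epsilon).$$
*Then ANS-SMC with the move (4) is $\epsilon$-accurate to depth $H$ with probability at least $3/4$.*

The proof is in Appendix C. Table 1 collects the results.

*Table 1: Worst-case number of particles at fixed accuracy, when a move contains polynomially many updates in $H$.*

| Algorithm | Move | Relaxation times per move | Particles |
|---|---|---|---|
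| NS-SMC | any | large constant | $O(H)$ |
| NS, ANS-SMC | any scan | $C\log H$ | $O(H)$ |
| ANS-SMC | lazy systematic scan | $\kappa\log H$, $\kappa<1/2$ | at least $e^{(1-o(1))H}$ |
| ANS-SMC | random scan (4) | large constant | polynomial |

## 6 Discussion

Equal asymptotic variances can hide an exponential difference in the number of particles required. Online thresholds allow a kernel to act on information about a particle's relatives, and logarithmically longer moves remove the effect. The particles need not become independent for their likelihood values to behave as in the idealised algorithm.

The ratchet was designed to fail. It shows what a spectral gap can guarantee, and we do not claim that common samplers behave in this way.

Several questions remain open. For a deterministic number of repeats of a single kernel (2), we prove that the logarithm suffices but do not know whether it is needed. The exponents in Proposition 5 are not optimised. Propositions 3 and 5 are proved only for ANS-SMC, and proposals tuned on the current particles are not covered.

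## A Proofs of Proposition 2 and Corollary 1

Put $\delta=(2H\lambda)^{2/5}$. We may assume $\delta\le1$. Let $\mathcal G=\delta\mathbb Z\cap[0,H]$, so that $|\mathcal G|\le2H/\delta$, and write $[s]$ for $s$ rounded down to the grid. For $b\in\mathcal G$, let $q_b$ be the stability function for $[b,b+\delta]$, extended by zero.

**Step 1: good starting points.** The *tests* at $b\in\mathcal G$ are the functions $q_c$ for grid points $c\ge b$, and the indicators of $A_{b-\log(l\delta)}$ for integers $1\le l\le1/\delta$. Let $B_b^0$ be the set of $x\in A_b$ with $|P_bf(x)-\eta_b(f)|>\delta$ for some test $f$. Define recursively
$$\bar B_b^l=\bigcup_{c\ge b}B_c^l,\qquad B_b^{l+1}=B_b^0\cup\{x\in A_b:P_b(x,\bar B_b^l)>2\delta\}.$$
These sets increase with $l$. Call their limits $\bar B_b$ and $B_b$.

For any $[0,1]$-valued $f$, Chebyshev's inequality gives
$$\eta_b\big(|P_bf-\eta_b(f)|>\delta\big)\le\lambda^2/(4\delta^2).$$
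There are at most $3H/\delta$ tests at each level. We claim that, for all $b$ and $l$,
$$\eta_b(B_b^l)\le H\lambda^2/\delta^3=\delta^2/(4H).$$
This holds for $l=0$ by a union bound. If it holds for $l$, then $\eta_b(\bar B_b^l)\le\sum_{c\ge b}\eta_c(B^l_c)\le\delta$. Treating the indicator of $\bar B_b^l$ as one further test then proves it for $l+1$.

Consequently, for $x\in A_b\setminus B_b$, the measure $\mu=P_b(x,\cdot)$ satisfies
$$\mu(\bar B_b)\le2\delta,\qquad \mu(q_c)\le(e^{b-c}m+1)\delta\quad(c\ge b),\qquad \sup_{s}|\mu(A_s)-\eta_b(A_s)|\le2\delta.\tag{5}$$
The prior satisfies (5) with $b=0$. The last bound implies $\mu(c\le D<c+\delta)\le5\delta$ for every $c$.

**Step 2: clean draws.** For a draw with $\tau_i\le H$ started from $X_j$, put
$$b_i=[\tau_i],\qquad \mu_i=P_{b_i}(X_j,\cdot),\qquad e_i=q_{b_i}(X_j).$$
For a prior draw put $b_i=0$, $\mu_i=\eta$ and $e_i=0$. Given the past, couple $X_i$ with $X_i'\sim\mu_i$ so that they differ with probability at most $e_i$. Call the draw *clean* if $X_i=X_i'\notin\bar B_{b_i}$. Draws with $\tau_i>H$ are declared clean, with $e_i=0$.

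Let $\Omega_i$ be the event that the first $i$ draws are clean. Since $b_j\le b_i$, on $\Omega_{i-1}$ the starting point lies outside $B_{b_i}$, so $\mu_i$ satisfies (5). Hence
$$\mathbb P(\Omega_n^c)\le\sum_i\big(\mathbb E[e_i;\Omega_{i-1}]+2\delta\big).\tag{6}$$

**Step 3: a starting point is rarely sensitive to another point's level.** For $j\ne k$ put
$$G_{jk}=q_{[D(X_k)]}(X_j)\,\mathbb I\{\tau_j\le D(X_k)\le H\}.$$
We condition on the past just before the later of the two draws.

If $k<j$, the level is already known when $X_j$ is drawn. Then (5) gives $\mathbb E[G_{jk};\Omega_j]\le(m+1)\delta$.

If $k>j$, then $X_j$ is known when $X_k$ is drawn, and $\mu_k$ gives each grid cell mass at most $5\delta$. Applying (5) to draw $j$ afterwards,
$$\mathbb E[G_{jk};\Omega_k]\le5\delta\,\mathbb E\Big[\sum_{c\ge b_j}q_c(X_j);\ \Omega_j,\ \tau_j\le H\Big]\le5\delta\Big(\frac{m\delta}{1-e^{-\delta}}+2H\Big)\le10(m+H)\delta.$$
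Now $e_i$ is at most the sum of $G_{jk}$ over distinct $j,k<i$. Therefore
$$\mathbb E[e_i;\Omega_{i-1}]\le10n^2(m+H)\delta.\tag{7}$$

**Step 4: the uniform variables.** Let $\Phi_i$ be the distribution function of $U_i$ given the past. With extra randomness, draw $V_i$ uniformly between $\Phi_i(U_i-)$ and $\Phi_i(U_i)$. Each $V_i$ is uniform given the past, so the $V_i$ are independent.

On $\Omega_{i-1}$, the bound (5) and $\tau_i-b_i\le\delta$ give $\sup_u|\Phi_i(u)-u|\le e_i+3\delta$. Thus $|U_i-V_i|\le e_i+3\delta$ on that event. Combining this with (6) and (7),
$$\mathbb E\max_i|U_i-V_i|\le20n^3(m+H)\delta+5n\delta\le25n^3(m+H)\delta.\qquad∎$$

*Proof of Corollary 1.* The sorted depths in either algorithm are determined by $(U_i)$. Let $\hat p^*$ be the estimate obtained from $(V_i)$ instead, extended by further independent uniforms. It has the law of the estimate under exact sampling.

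As $s$ increases, $\hat p^*$ is multiplied by $1-1/k$ at rate $k$. Here $k>\alpha N$ is the number of current particles deeper than $s$. So $e^s\hat p^*(s+)$ is a martingale with second moment at most $e^{s/(\alpha N)}$. By Doob's inequality, the idealised run is $(\epsilon/2)$-accurate to depth $H+1$ with probability at least $7/8$. On that event it passes depth $H+1$ within $n=\lceil CNH\rceil$ draws.

By Proposition 2 and Markov's inequality, with probability at least $7/8$,
$$\min_i V_i\ge\frac1{16n},\qquad \max_i|U_i-V_i|\le\frac{\epsilon}{160n^2}.$$
Then $\sum_i|\log U_i-\log V_i|\le\epsilon/5$. Each new depth is an order statistic of earlier depths plus $-\log U_i$. By induction, corresponding sorted depths in the two runs differ by at most $\epsilon/5$. The weights of successive discarded particles are deterministic, so
$$\hat p^*(s+\epsilon/5)\le\hat p(s)\le\hat p^*((s-\epsilon/5)^+),\qquad s\le H.$$
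The result follows. ∎

## B Proof of Proposition 3

**Step 1: the move.** Put
$$\Lambda=64/\lambda^2,\qquad y_j=e^{-3H}\Lambda^{-j},\qquad T=\lceil H/a\rceil,\qquad\rho=\alpha\lambda/4.$$
Let $\omega=2^{-J}$ be the largest power of two with $(2\Lambda^4)^{T+1}\omega\le y_1$. Then $J=O(H\log H)$.

For $i=0,1$, partition $(0,1]$ into cells at the points $y_i,y_{i+2},y_{i+4},\dots$. Define a sweep $G_i$ as follows. For each $l=0,\dots,\lceil2H\rceil$, refine partition $i$ by the single extra cut $2^{-l}$, and perform $\lceil8H\rceil$ Metropolis updates with proposal uniform on the current refined cell.

The move stays put with probability $\rho$. Otherwise it applies the ratchet, then $G_0$, then $G_1$. This gives property 1.

**Step 2: mixing.** Fix a constraint $(0,v]$ with $v\ge e^{-5H/4}$. Let $\Pi_i$ redraw a point uniformly within its cell of partition $i$, intersected with $(0,v]$.

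Every update in $G_i$ preserves these intersected cells and their uniform laws. When $2^{-l-1}<v\le2^{-l}$, an update is accepted with probability at least $1/3$, and its outcome then has law $\Pi_i(u,\cdot)$. Hence
$$G_i=(1-e^{-3H})\Pi_i+e^{-3H}G_i'\tag{8}$$
for an invariant Markov kernel $G_i'$.

In the bases of normalised cell indicators, $\Pi_0\Pi_1$ has entries $|I\cap I'|/\sqrt{|I||I'|}$, where $I$ and $I'$ range over the intersected cells of the two partitions. Each row and column has at most two non-zero entries. For large $H$, all entries except the one joining the two top cells are at most $\Lambda^{-1/2}$.

Removing that entry is a rank-one change, so the second singular value is at most $2\Lambda^{-1/2}=\lambda/4$. The first singular value belongs to the constants. On centred functions, the whole move therefore has norm at most $\rho+\lambda/4+2e^{-3H}\le\lambda$. This gives property 2.

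**Step 3: ties in a reference run.** Consider ANS-SMC with the kernel $\rho\delta_u+(1-\rho)\mathrm{Unif}(0,v]$, and write $v_t=e^{-\tau_t}$. We use the following terms.

- A particle is *fresh* if it uses the uniform branch.
- A *cluster* is a maximal set of particles of one generation at the same position.
- Iteration $t$ has a *tie* if a survivor sits at $v_t$.
- It has a *leak* if such a survivor has a fresh child.

The *history* records all parents and branches, together with the identities and positions of discarded particles. Given the history, the surviving clusters not at $v_t$ have independent uniform positions on $(0,v_t)$. The same holds for the clusters of generation $t$. Both facts follow by induction, revealing clusters in decreasing order of position until enough particles have been discarded.

Suppose a generation has no cluster at its own threshold, and a proportion $\theta$ of its clusters are singletons. Its clusters are then in uniformly random order. We claim that the next iteration has a tie with probability
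$$\pi\ge\theta(1-\theta)/3.\tag{9}$$

To see this, condition on there being no tie and on the set of discarded clusters. The two clusters adjacent to the cut are independent uniform choices from their respective sides. Since $\theta$ lies between the singleton proportions of the two sides, exactly one of the two is a singleton with probability at least $\theta(1-\theta)$. Exchanging them then creates a tie, and this map on orderings is at most two-to-one. Thus $2\pi\ge(1-\pi)\theta(1-\theta)$, which gives (9).

Now condition on the history through generation $t-1$. By Markov's inequality, with probability at least $1/2$, at most $\alpha N/2$ particles of generation $t$ are not fresh. In that case at least $\alpha N/2$ survivors at iteration $t+1$ are singletons.

Suppose that iteration $t+1$ has no tie. In generation $t+1$, count pairs consisting of a fresh particle and a cluster of exactly two copies of a singleton survivor. Since $N\ge3$,
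$$\mathbb E[\theta(1-\theta)]\ge\frac1{N^2}\cdot\frac{\alpha N}2\binom N2(N-2)\Big(\frac\rho{\alpha N}\Big)^2(1-\rho)\Big(1-\frac\rho{\alpha N}\Big)^{N-3}\ge c_0\rho^2.$$
A tie produces a leak with probability at least $1-e^{-(1-\rho)/\alpha}\ge1-e^{-1}$. So, whatever the history, one of the iterations $t+1,t+2$ has a leak with probability at least $c_1\rho^2$.

Choose $t_0=o(H)$ with $t_0\rho^2\to\infty$. A leak then occurs by iteration $t_0$ with probability $1-o(1)$.

**Step 4: transfer to the actual run.** Give the two runs the same initial sample, parents, branches and tie-breaking. Suppose $v_t>e^{-H}$.

By (3) and (8), a sweep started in $(y_0,v_t-\omega]$ has law within $e^{-3H}+y_1/v_t\le2e^{-2H}$ of $\mathrm{Unif}(0,v_t]$ in total variation. In the reference run, a survivor not at $v_t$ lies outside that starting interval with conditional probability at most $2e^{-2H}$.

Apart from an event of probability at most $4Nt_0e^{-2H}=o(1)$, the runs can therefore be kept equal until the first leak, the first $v_t\le e^{-H}$, or iteration $t_0$. At a leak, (3) sends the actual particle into $(0,\omega]$. Below $y_1$, each $G_i$ multiplies a position by at most $\Lambda^2$.

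In the actual run, let $\sigma$ be the first $t$ such that $v_t\le e^{-H}$ or generation $t$ has a particle in $(0,\Lambda^4\omega]$. We have shown that $\mathbb P(\sigma\le t_0)\to1$. If $v_\sigma\le e^{-H}$, then $\hat p(H)\ge\alpha^\sigma$, which is enough. Otherwise, mark a particle in $(0,\Lambda^4\omega]$ and condition on the run so far.

**Step 5: takeover.** Let $Y_j$ count the descendants of the marked particle in generation $\sigma+j$. For $j\le T$, their positions are at most $(2\Lambda^4)^{j+1}\omega\le y_1$.

Let $j^*$ be the first $j$ with $v_{\sigma+j+1}\le e^{-H}$, capped at $T$. For $j<j^*$ all these descendants survive, so $Y_{j+1}$ is conditionally $\mathrm{Binomial}(N,Y_j/(\alpha N))$. Thus $\alpha^jY_j$, stopped at $j^*$, is a martingale. Its final value $W$ satisfies
$$\mathbb EW=1,\qquad\mathbb EW^2\le1+\sum_{j\ge1}\alpha^j=\frac1{1-\alpha}.$$
The Paley–Zygmund inequality gives $\mathbb P(W\ge1/H)\ge(1-1/H)^2(1-\alpha)$.

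If $j^*=T$, then $W\le Ne^{-H}<1/H$ for large $H$. So $W\ge1/H$ forces $j^*<T$, and hence $\tau_{\sigma+j^*}<H\le\tau_{\sigma+j^*+1}$. When also $\sigma\le t_0$,
$$\hat p(H)\ge\frac{\alpha^\sigma W}N\ge\frac{\alpha^{t_0}}{HN}\ge e^{-(1-\beta)H-o(H)}.$$
This gives property 3. ∎

## C Proof of Proposition 5

Put $T=\lceil H/a\rceil+1$ and $w=c_0\epsilon/(rT^2)$, with $c_0$ small. Define the windows $W_t=[ta-w,ta+w]$ and the norms
$$\|f\|_{p,t}=\big(\alpha^{-t}\eta(|f|^p)\big)^{1/p}.$$
Call $f$ *$t$-admissible* if it is bounded, non-negative and zero outside $A_{ta+2w}$.

For $1\le t<T$, a $t$-admissible $f$ and a closed interval $I\subset W_t$, define the $(t-1)$-admissible functions
$$Q_I^+f=\alpha^{-1}\sup_{s\in I}R_sf,\qquad Q_I^-f=\alpha^{-1}\mathbb I\{D>\max I\}\inf_{s\in I}R_sf.$$
Let $\nu_t$ be the common conditional law of the particles of generation $t$, with $\nu_0=\eta$. If $\tau_t\in I$, every particle deeper than $\max I$ survives, and so
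$$\eta_{t-1}^N(Q_I^-f)\le\nu_t(f)\le\eta_{t-1}^N(Q_I^+f).\tag{10}$$

Given $k<T$, a $k$-admissible $f$ and intervals $I_t\subset W_t$, set $h_k^\pm=f$ and $h_{t-1}^\pm=Q_{I_t}^\pm h_t^\pm$. Lemma 2 below shows that, for $p\in\{4,8\}$,
$$\|h_t^\pm\|_{p,t}\le C\|f\|_{p,k},\qquad\big|\eta(h_0^\pm)-\|f\|_{1,k}\big|\le CT\sqrt{r\max_t|I_t|}\;\|f\|_{4,k}.\tag{11}$$

Let $\mathcal W_t$ be the event that $\tau_j\in W_j$ for all $j\le t$. It is determined before generation $t$ is drawn. Iterating (10) in expectation with $I_j=W_j$ and applying (11), every $t$-admissible $g$ satisfies
$$\mathbb E[\nu_t(g);\mathcal W_t]\le C\|g\|_{4,t}.\tag{12}$$

**Step 1: a finite class of functions.** For $0\le k<T$, take a grid of $O(1/w)$ points in $[ka+2w,(k+1)a+w]$, of mesh at most $w$, containing both endpoints and $(k+1)a-w$. For $s$ in this grid let $f_{k,s}=\alpha^ke^s\mathbb I_{A_s}$. Then $\|f_{k,s}\|_{1,k}=1$.

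Divide each window into equal intervals of length of order $w^2/(rT^2)$, short enough that the second bound in (11) is at most $w/8$ for every $f_{k,s}$. Let $\mathcal H_t$ contain all the functions $h_t^\pm$ obtained from these $f_{k,s}$, with $k\ge t$, and from all choices of the short intervals. Then $\log|\mathcal H_t|\le CT\log(rT/\epsilon)$.

**Step 2: uniform sampling error.** Each member of $\mathcal H_t$ is bounded by one of the functions
$$\bar h_{t,k}=Q^+_{W_{t+1}}\cdots Q^+_{W_k}\big(e^{a+w}\mathbb I_{A_{ka+2w}}\big),\qquad t\le k<T.$$
Put $F_t^2=\sum_k\bar h_{t,k}^2$. By (12), and (11) with $p=8$, we have $\mathbb E[\nu_t(F_t^2);\mathcal W_t]\le CT$.

We use a standard consequence of symmetrisation and the sub-Gaussian maximal inequality (Boucheron et al., 2013). For the empirical measure $\nu^N$ of $N$ independent draws from $\nu$, and a finite class $\mathcal H$ with envelope $F$,
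$$\mathbb E\max_{h\in\mathcal H}|\nu^N(h)-\nu(h)|\le\sqrt{8\,\nu(F^2)\log(2|\mathcal H|)/N}.$$
Define
$$\Delta=\sum_{t<T}\mathbb I_{\mathcal W_t}\max_{h\in\mathcal H_t}|\eta_t^N(h)-\nu_t(h)|.$$
Applying the inequality conditionally in each generation gives
$$\mathbb E\Delta\le CT^2\sqrt{\log(rT/\epsilon)/N}\le w/32.$$
Hence $\Delta\le w/8$ with probability at least $3/4$. We work on this event.

**Step 3: the thresholds stay in their windows.** Suppose $\mathcal W_k$ holds, and choose short intervals containing $\tau_1,\dots,\tau_k$. Iterating (10) gives
$$\eta(h_0^-)-\Delta\le\eta_k^N(f_{k,s})\le\eta(h_0^+)+\Delta.$$
At every grid point, therefore,
$$|\alpha^ke^s\eta_k^N(A_s)-1|\le w/4.\tag{13}$$
At $s=(k+1)a-w$ this gives $\eta_k^N(A_s)>\alpha$. At $s=(k+1)a+w$ it gives $\eta_k^N(A_s)<\alpha$. Thus $\tau_{k+1}\in W_{k+1}$, and $\mathcal W_T$ holds by induction.

At grid points with $s\le(k+1)a-w$, the bound (13) now reads $|e^s\hat p(s)-1|\le w/4$. Together with $0$, these points have gaps of at most $3w$ and extend beyond $H$. Monotonicity of $\hat p$ gives $\epsilon$-accuracy. ∎

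### C.1 Technical lemma

**Lemma 2.** *The bounds (11) hold when $\gamma r$ is sufficiently large and $c_0$ is sufficiently small.*

*Proof.* Let $f$ be $t$-admissible, and write $R^*f=\sup_{s\in W_t}R_sf$. Norms are at index $t$ unless marked otherwise.

At $c=ta+w$, the spectral gap gives $\langle f,R_cf\rangle\le e^c\eta(f)^2+\eta(f^2)/(\gamma r)$. Proposition 4 then yields
$$\|R^*f\|_2\le3\|f\|_1+2(\gamma r)^{-1/2}\|f\|_2.\tag{14}$$
By Jensen's inequality, $(R^*f)^{p/2}\le R^*(f^{p/2})$. Applying (14) to $f^{p/2}$, for $p\in\{4,8\}$,
$$\|R^*f\|_p\le2\|f\|_{p/2}+\big(4/(\gamma r)\big)^{1/p}\|f\|_p.$$
Hölder's and Young's inequalities give $\|f\|_{p/2}\le\frac\alpha8\|f\|_p+C\|f\|_1$. For large $\gamma r$ we obtain
$$\|Q_I^\pm f\|_{p,t-1}\le\tfrac12\|f\|_p+C\|f\|_1.\tag{15}$$

Next let $b=\min I$. By Lemma 1 the move is $r$-stable. Let $q$ be its stability function for $I$, and put $\bar q=q+\mathbb I\{D\in I\}$. Then $\|\bar q\|_1\le Cr|I|$.

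For $s\in I$, apply the Cauchy–Schwarz inequality to the measure $|R_s(x,\cdot)-R_b(x,\cdot)|$. Where $D\in I$, use also $\bar q\ge1$ and $(R_bf)^2\le R^*(f^2)$. This gives
$$|\alpha Q_I^\pm f-R_bf|\le2\sqrt{\bar q\,R^*(f^2)}.$$
All these functions vanish outside $A_{ta-w}$, so (14) gives $\|R^*(f^2)\|_1\le C\|f\|_4^2$. Since $\eta(R_bf)=\eta(f)$, integration yields
$$\big|\|Q_I^\pm f\|_{1,t-1}-\|f\|_1\big|\le C\sqrt{r|I|}\,\|f\|_4.\tag{16}$$

Finally let $f$ be $k$-admissible, and put $m_p=\max_t\|h_t^\pm\|_{p,t}$, which is finite. From (15) and (16),
$$m_p\le2\|f\|_{p,k}+Cm_1\quad(p=4,8),\qquad m_1\le\|f\|_{1,k}+CT\sqrt{rw}\,m_4.$$
Since $T\sqrt{rw}\le\sqrt{c_0}$, a small enough $c_0$ gives $m_1+m_4\le C\|f\|_{4,k}$, and then $m_8\le C\|f\|_{8,k}$. This is the first bound in (11). Summing (16) over $t$ gives the second. ∎
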